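# AVERAGES OF SHIFTED BOX SPLINE DENSITY ESTIMATORS AND PACKINGS OF BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We average a box spline density estimator over $M$ shifts of its grid and compare its variance constant with that of the corresponding kernel estimator. If one of the two lists of directions contains the other, the least excess has exact order $M^{-2\tau}(\log M)^{\ell-1}$. Here $\tau$ is the fractional base packing number of the smaller list and $\ell$ is the length of its longest chain of critical subsets. For arbitrary pairs of lists we find the power of $M$. The proof gives the exact order of optimal cubature for periodic functions with square integrable mixed derivatives along any spanning list of integer directions.

2020 *Mathematics Subject Classification*: 62G07, 41A15, 41A55, 65D32, 05B35.
*Key words and phrases*: density estimators, box spline, cubature, base packing.

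**1. Introduction.** Dziedziul [9] carried Hall's central limit theorem for the integrated square error [14] over from kernel estimators to box spline estimators. We first recall these estimators.

A finite list $V$ of nonzero vectors of $\mathbb Z^d$ is *admissible* if it spans $\mathbb R^d$. Repetitions are allowed, and inclusions between lists respect multiplicities. The *box spline* $B_V$ is the density of $\sum_{v\in V}u_vv$, where the $u_v$ are independent and uniform on $[0,1]$ (see [2]). For admissible $V_1,V_2$ put $Y=V_1\cup(-V_2)$, $c_Y=\frac12\sum_{v\in Y}v$ and

$$B_1=B_{V_1},\qquad B_2=B_{V_2}(\cdot-c_Y),\qquad Q(y,x)=\sum_{\alpha\in\mathbb Z^d}B_2(y-\alpha)B_1(x-\alpha).$$

Given a sample $X_1,\dots,X_n$ with density $f$, the estimator is

$$f_{h,n}(x)=\frac1{nh^d}\sum_{j=1}^nQ(X_j/h,x/h).\tag{1}$$

Spline estimators of this kind go back to Ciesielski [4].

The coefficient of $1/(nh^d)$ in the mean integrated square error [9, Theorem 2.2] is the sum

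$$\sum_{\alpha\in\mathbb Z^d}B_{U_1}(\alpha)B_{U_2}(\alpha),\qquad U_i=V_i\cup(-V_i).$$

Averaging (1) over all positions of the grid gives the Rosenblatt–Parzen estimator $f^K_{h,n}$ with kernel $K=B_Y(\cdot+c_Y)$. Its coefficient is the integral $\int B_{U_1}B_{U_2}=\int K^2$, which is strictly smaller than the sum. We ask how much of the difference can be recovered with finitely many grids.

A *design* with $M$ nodes is a measure $\mu=\sum_{i=1}^Mc_i\delta_{z_i}$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with real weights, $\sum c_i=1$. The nodes need not be distinct. Let $f^\mu_{h,n}$ be the estimator (1) with $Q$ replaced by

$$Q^\mu(y,x)=\int Q(y-z,x-z)\,d\mu(z).$$

Its variance constant $\int_{[0,1]^d}\int_{\mathbb R^d}Q^\mu(y,x)^2\,dx\,dy$ equals $\int K^2+\Delta(\mu)$ (Lemma 3.1), where

$$\Delta(\mu)=\int_{[0,1]^d}\int_{\mathbb R^d}\{Q^\mu(y,x)-K(x-y)\}^2\,dx\,dy.\tag{2}$$

We consider two questions:

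(i) How small can $\Delta(\mu)$ be for a design with $M$ nodes?

(ii) How many grids are needed for Hall's theorem to hold with the centring constant of the kernel estimator?

Averaging over shifted grids is Scott's idea [20]. He applied it to histograms and frequency polygons, using the *regular design*, which is the uniform measure on $m^{-1}\mathbb Z^d/\mathbb Z^d$. Randomly shifted histograms are studied in [3]. Independent uniform shifts give $E\Delta(\mu)=\Delta(\delta_0)/M$.

We shall see that the rate of the regular design is governed by the smoothness of the splines, and that it is never optimal for $d\ge2$. The optimal rate is governed instead by the number of bases of $\mathbb R^d$ that can be packed, fractionally, into the lists of directions.

EXAMPLE 1.1. Let $d=2$ and $V_1=V_2=\{(1,0),(0,1),(1,1)\}$, so that both splines are the hat function. The list contains three bases and each vector lies in two of them, so the packing number is $3/2$. The regular design gives $\Delta\asymp M^{-2}$, while the optimal order is $M^{-3}$. For the linear estimator of [9] the vector $(1,1)$ is removed from $V_2$. The two orders are then $M^{-1}$ and $M^{-2}\log M$.

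Section 2 contains the results on estimators. Section 3 reduces question (i) to a cubature problem and states its solution. All proofs are in Section 4.

**2. Main theorems.** Constants $c,C>0$, and those implied by $\asymp$, depend only on the lists of directions. In Theorem 2.3 they may also depend on $f$ and $\lambda$.

For an admissible $V$ and $S\subset V$ let

$$\kappa(S)=d-\dim\operatorname{span}(V\setminus S).$$

The usual smoothness index of $B_V$ is given by $\varrho_V+1=\min\{\#S:\kappa(S)>0\}$. We shall need the number

$$\tau_V=\min\Big\{\frac{\#S}{\kappa(S)}:\kappa(S)>0\Big\},\tag{3}$$

known in matroid theory as the *strength*, or fractional base packing number. A nonempty $S$ is *critical* if $\#S=\tau_V\kappa(S)$. Let $\ell_V$ be the largest number of critical sets in a strictly increasing chain. Since $\kappa$ increases strictly along such a chain, $1\le\ell_V\le d$.

If $\kappa(S)>0$, then returning $\kappa(S)-1$ vectors to $V\setminus S$ cannot make it span. Hence $\#S\ge\varrho_V+\kappa(S)$, and

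$$1+\varrho_V/d\le\tau_V\le\varrho_V+1.\tag{4}$$

Denote by $\Delta_M$ the infimum of $\Delta(\mu)$ over designs with at most $M$ nodes.

THEOREM 2.1. *Let $V_1,V_2$ be admissible, with $V_1\subset V_2$ or $V_2\subset V_1$, and let $V$ be the smaller list. Then*

$$\Delta_M\asymp M^{-2\tau_V}(\log M)^{\ell_V-1},\qquad M\ge2.$$

*This order is attained by designs with equal weights.*

THEOREM 2.2. *Let $V_1,V_2$ be any admissible lists. Put $\varrho=\min_i\varrho_{V_i}$ and $\tau=\min_i\tau_{V_i}$. Let $L$ be the sum of $\ell_{V_i}$ over those $i\in\{1,2\}$ for which $\tau_{V_i}=\tau$.*

(a) *The regular design with $M=m^d$ nodes has $\Delta(\mu)\asymp M^{-2(\varrho+1)/d}$.*

(b) *For $M\ge2$,*

$$cM^{-2\tau}\le\Delta_M\le CM^{-2\tau}(\log M)^{2\tau(L-1)}.$$

*The upper bound holds for the uniform measure on some cyclic subgroup of $\mathbb T^d$ of order at most $M$. In the setting of Theorem 2.1 this remains true with $\ell_V$ in place of $L$.*

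REMARKS. 1. The table gives examples for Theorem 2.1. Here $e_1,\dots,e_d$ are the unit vectors.

| $V$ | $\tau_V$ | $\ell_V$ | regular design | $\Delta_M$ |
|---|---|---|---|---|
| $r$ copies of each $e_i$ | $r$ | $d$ | $M^{-2r/d}$ | $M^{-2r}(\log M)^{d-1}$ |
| $e_1,\dots,e_d,\ e_1+\dots+e_d$ | $1+1/d$ | $1$ | $M^{-4/d}$ | $M^{-2-2/d}$ |
| $e_1,e_2,e_1+e_2,e_1-e_2$ ($d=2$) | $2$ | $1$ | $M^{-3}$ | $M^{-4}$ |
| $e_1,e_1,e_2,e_1+e_2$ ($d=2$) | $2$ | $2$ | $M^{-2}$ | $M^{-4}\log M$ |
| all $e_i$ and all $e_i-e_j$, $i<j$ | $(d+1)/2$ | $1$ | $M^{-2}$ | $M^{-d-1}$ |

2. A finite subgroup of $\mathbb T^d$ has the form $A^{-1}\mathbb Z^d/\mathbb Z^d$ with an integer matrix $A$. In the coordinates $Ax$, the average over this subgroup is a single estimator (1), with directions $AV_1,AV_2$. So if $\ell_V=1$, the order in Theorem 2.1 is attained within the class of [9], up to a linear change of variables.

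3. If neither list contains the other and $L>1$, we do not determine the power of the logarithm.

We turn to question (ii). Let $f$ belong to the Schwartz class, and let $nh^{d+4}\to\lambda\in(0,\infty)$. Put

$$I_n^K=\int(f^K_{h,n}-f)^2,\qquad c(n)=EI_n^K.$$

The kernel $K$ is a bounded, even, compactly supported density. Apply Hall's theorem [14] after a linear change of variables which makes its covariance matrix scalar. This gives

$$nh^{d/2}\{I^K_n-c(n)\}\to\sigma Z\tag{5}$$

in distribution, where $Z$ is standard normal and $\sigma>0$.

THEOREM 2.3. *Assume that $\varrho_{V_1}\ge1$, that $f$ is a Schwartz density and that $nh^{d+4}\to\lambda\in(0,\infty)$. Let $\mu_n$ be nonrandom designs with nonnegative weights, and let $I_n=\int(f^{\mu_n}_{h,n}-f)^2$. Then for every $r>0$,*

$$\Delta(\mu_n)-O(h^r)\le nh^d\{EI_n-c(n)\}\le C\Delta(\mu_n)+O(h^r).\tag{6}$$

*Moreover, $nh^{d/2}\{I_n-c(n)\}\to\sigma Z$ in distribution if and only if $\Delta(\mu_n)=o(h^{d/2})$. In the setting of Theorem 2.1, such designs with at most $M_n$ nodes exist if and only if*

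$$\frac{M_n}{n^{d/(4\tau_V(d+4))}(\log n)^{(\ell_V-1)/(2\tau_V)}}\to\infty.\tag{7}$$

REMARK. Under the assumptions of Theorem 2.3, fewer than $n^{1/4}$ well placed grids suffice in every dimension, by (4) and Theorem 2.2(b). The regular design needs $M_n/n^{d^2/(4(\varrho+1)(d+4))}\to\infty$. For the second row of the table this means more grids than observations once $d\ge11$.

**3. Box spline cubature.** For an admissible $V$ and $k\in\mathbb Z^d$ let

$$w_V(k)=\prod_{v\in V}(1+|v\cdot k|)^{-2},\qquad\widehat\mu(k)=\int e^{-2\pi ik\cdot z}\,d\mu(z).$$

The sequence $w_V$ is summable because $V$ contains a basis.

LEMMA 3.1. *For every design $\mu$ we have $\int_{[0,1]^d}\int_{\mathbb R^d}(Q^\mu)^2=\int K^2+\Delta(\mu)$ and*

$$\Delta(\mu)\asymp\sum_{k\ne0}(w_{V_1}*w_{V_2})(k)\,|\widehat\mu(k)|^2,\tag{8}$$

*where $*$ is convolution on $\mathbb Z^d$. In the setting of Theorem 2.1, $w_{V_1}*w_{V_2}\asymp w_V$.*

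DEFINITION 3.1. Let $H_V$ be the space of continuous functions on $\mathbb T^d$ for which

$$\|F\|_V^2=\sum_k\frac{|\widehat F(k)|^2}{w_V(k)}\asymp\sum_{S\subset V}\Big\|\prod_{v\in S}D_vF\Big\|_2^2$$

is finite, where $D_v$ is the weak derivative along $v$. The squared worst case error of a design is

$$\mathcal E_V(\mu)=\sup_{\|F\|_V\le1}\Big|\int_{\mathbb T^d}F-\int F\,d\mu\Big|^2=\sum_{k\ne0}w_V(k)|\widehat\mu(k)|^2.$$

THEOREM 3.1. *For every admissible $V$ and $M\ge2$,*

$$\inf_\mu\mathcal E_V(\mu)\asymp M^{-2\tau_V}(\log M)^{\ell_V-1},$$

*the infimum being taken over designs with at most $M$ nodes. The order is attained with equal weights.*

REMARKS. 1. If $V$ consists of copies of the unit vectors, then $H_V$ is a Sobolev space of dominating mixed smoothness and the order is classical. It goes back to Roth's work on the $L^2$ discrepancy [18], [19], to Frolov's upper bound [12] and to the lower bounds of Bykovskii and Temlyakov (see [7]). For equal weights see [13]. We know of no earlier result for general lists of directions.

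2. Our lower bound adapts the method of test functions on dyadic boxes (see [7], [8]) to a chain of critical sets. Lower bounds for weights that decrease with a norm of $k$ are given in [16], but $w_V$ is not of this kind for $d\ge2$.

3. The counting Lemma 4.1 is an analogue at infinity of the description of the real log canonical threshold of a hyperplane arrangement and its multiplicity [15]. Once that lemma is known, the general sampling theorem of [6] gives cubature formulas with squared error $O(M^{-2\tau_V}(\log M)^{2\tau_V(\ell_V-1)})$. So does the Korobov–Bakhvalov averaging argument [1], which we use for Theorem 2.2. The sharp logarithm needs a different construction.

4. We start from Faure's net [11], scramble it as in [21], and compute the variance in the manner of Owen [17]. The new step is to expand each node in base $q$ with a different basis of $\mathbb R^d$ at successive digit positions, the bases forming an optimal packing of $V$. For $r$ copies of each unit vector this becomes Dick's digit interlacing [5]. We prove the facts about nets that we need.

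**4. Proofs.** We first prove Lemma 3.1. Three further lemmas then give Theorem 3.1, and the results of Section 2 come last.

*Proof of Lemma 3.1.* For fixed $u$, the periodic function $y\mapsto Q(y,y+u)$ has Fourier coefficients

$$g_k(u)=\int_{\mathbb R^d}B_2(y)B_1(y+u)e^{-2\pi ik\cdot y}\,dy.$$

Here $g_0=K$ and $\widehat g_k(\xi)=\widehat B_1(\xi)\widehat B_2(k-\xi)$. The coefficients of $y\mapsto Q^\mu(y,y+u)$ are $\widehat\mu(k)g_k(u)$. Parseval's identity gives the first assertion, and also

$$\Delta(\mu)=\sum_{k\ne0}|\widehat\mu(k)|^2\sum_{j\in\mathbb Z^d}\int_{[0,1]^d}|\widehat B_1(\eta+j+k)|^2|\widehat B_2(\eta+j)|^2\,d\eta.$$

We have $|\widehat B_V(\xi)|^2=\prod_v\sin^2(\pi v\cdot\xi)/(\pi v\cdot\xi)^2$, and the numbers $v\cdot j$ are integers. Hence for $\eta\in[0,1]^d$,

$$c\,w_V(j)\prod_{v\in V}\sin^2(\pi v\cdot\eta)\le|\widehat B_V(\eta+j)|^2\le Cw_V(j).$$

This proves (8).

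For nested lists, $w_V\le w_{V_1}*w_{V_2}\le w_V*w_V$. By the triangle inequality,

$$w_V(j)w_V(k-j)\le w_V(k)\prod_{v\in V}\Big(\frac1{1+|v\cdot j|}+\frac1{1+|v\cdot(k-j)|}\Big)^2.$$

Fix a basis $J\subset V$ and bound the factors with $v\notin J$ by $4$. The integers $v\cdot j$, $v\in J$, determine $j$. So the sum of the product over $j$ is bounded uniformly in $k$, and $w_V*w_V\le Cw_V$. ∎

In the next three lemmas $V$ is fixed, $s=\#V$, $\tau=\tau_V$ and $\ell=\ell_V$. We put

$$N(k)=N_V(k)=\prod_{v\in V}(1+|v\cdot k|)^{1/\tau},$$

so that $w_V=N^{-2\tau}$.

LEMMA 4.1. *For $T\ge1$ we have $\#\{k:N(k)\le T\}\le CT(\log2T)^{\ell-1}$. Consequently,*

$$\sum_{N(k)\le T}N(k)^{-1/2}\le CT^{1/2}(\log2T)^{\ell-1},\qquad\sum_{N(k)>T}w_V(k)\le CT^{1-2\tau}(\log2T)^{\ell-1}.\tag{9}$$

*Proof.* Associate with $k$ the integers $a_v=\lfloor\log_2(1+|v\cdot k|)\rfloor$ and the decreasing sets $S_j=\{v:a_v\ge j\}$, $j\ge1$. Then $|a|:=\sum_va_v=\sum_j\#S_j$.

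Fix $a$. Go through $V$ in order of increasing $a_v$, and keep each vector that is independent of the preceding ones. This gives a basis $J$ such that $J\setminus S_j$ is a basis of $\operatorname{span}(V\setminus S_j)$ for every $j$. Therefore $\sum_{v\in J}a_v=\sum_j\kappa(S_j)$. The integers $v\cdot k$, $v\in J$, determine $k$, so the number of $k$ with the given $a$ is at most

$$4^d\,2^{\sum_j\kappa(S_j)}=4^d\,2^{|a|/\tau}\prod_{S\ne\emptyset}2^{-m_S\delta_S}.$$

Here $m_S=\#\{j:S_j=S\}$ and $\delta_S=\#S/\tau-\kappa(S)$. Note that $\delta_S>0$ unless $S$ is critical.

Now sum over all $a$ with $|a|=t$. Such an $a$ is determined by one of finitely many chains of sets, together with multiplicities satisfying $\sum m_S\#S=t$. The sums over the multiplicities of the noncritical sets are convergent geometric series. When these multiplicities are fixed, at most $\ell$ remain. They satisfy a linear equation, so they can be chosen in at most $(t+1)^{\ell-1}$ ways.

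Thus at most $C2^{t/\tau}(t+1)^{\ell-1}$ vectors $k$ have $|a|=t$. As $N(k)\le T$ implies $2^{|a|/\tau}\le T$, the first assertion follows. Summation over dyadic ranges of $N(k)$ gives (9), since $2\tau>1$. ∎

LEMMA 4.2. *Every design with at most $M$ nodes, $M\ge2$, satisfies*

$$\mathcal E_V(\mu)\ge cM^{-2\tau}(\log M)^{\ell-1}.$$

*Proof.* Take a chain of critical sets $S_1\subsetneq\dots\subsetneq S_\ell$ and put $S_0=\emptyset$. Let $d_i=\kappa(S_i)-\kappa(S_{i-1})\ge1$ and $d'=\sum d_i\le d$. Then $\#(S_i\setminus S_{i-1})=\tau d_i$. For $b\in\mathbb Z^\ell$ write $[b]=\sum d_ib_i$.

The spaces $(V\setminus S_i)^\perp$ are rational and increasing, and have dimensions $\kappa(S_i)$. Choose an integer $d\times d'$ matrix $G$ whose first $\kappa(S_i)$ columns form a basis of $(V\setminus S_i)^\perp$, for each $i$. Let $\nu$ be the image of $\mu$ under the map $z\mapsto G^{\mathsf T}z$ into $\mathbb T^{d'}$. Then $\widehat\nu(k)=\widehat\mu(Gk)$.

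Split $k\in\mathbb Z^{d'}$ into groups $k_i\in\mathbb Z^{d_i}$. Let $\beta_i(k)$ be the least nonnegative integer such that $|k_j|_\infty\le2^{\beta_i(k)}$ for all $j\ge i$. For $v\in S_i\setminus S_{i-1}$ the number $v\cdot Gk$ depends only on $k_i,\dots,k_\ell$, and for $v\notin S_\ell$ it is zero. Hence $w_V(Gk)\ge c4^{-\tau[\beta(k)]}$. Since $G$ is injective,

$$\mathcal E_V(\mu)\ge c\sum_{k\ne0}4^{-\tau[\beta(k)]}|\widehat\nu(k)|^2.\tag{10}$$

Choose the integer $m$ with $2M\le2^m<4M$, and let

$$\mathcal B=\{b\in\mathbb Z^\ell:b_1\ge\dots\ge b_\ell\ge0,\ m\le[b]<m+d_1\}.$$

Every choice of integers with $m/d\ge b_2\ge\dots\ge b_\ell\ge0$ extends to an element of $\mathcal B$, because the least $b_1$ with $[b]\ge m$ is at least $m/d$. So $\#\mathcal B\ge cm^{\ell-1}$.

Fix a smooth $\phi\ge0$ with compact support in $(0,1)^{d'}$ and $\int\phi=1$. For $b\in\mathcal B$ divide $\mathbb T^{d'}$ into $2^{[b]}\ge2M$ boxes, with sides $2^{-b_i}$ in the $i$th group of variables. On each box whose interior contains no node of $\nu$, let $F_b$ be $\phi$ composed with the natural affine map onto the unit cube. Elsewhere let $F_b=0$. Then

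$$\int F_b\ge\tfrac12,\qquad\int F_b\,d\nu=0.$$

The $r$th derivative of $F_b$ in a variable of the $j$th group is bounded by $C_r2^{rb_j}$.

Given $\beta$, put $t=\max_i(\beta_i-b_i)_+$. Suppose that $t=\beta_i-b_i>0$. Then every $k$ with $\beta(k)=\beta$ has a coordinate in some group $j\ge i$ of modulus greater than $2^{\beta_i-1}\ge2^{t-1}2^{b_j}$. Parseval's identity for the derivatives gives

$$\Big(\sum_{\beta(k)=\beta}|\widehat F_b(k)|^2\Big)^{1/2}\le C_r2^{-rt},$$

and this is trivially true for $t=0$. Since $\tau d_i\ge1$, we have $\tau[\beta-b]+|\beta-b|_1\le(\tau+1)dt$. Taking $r\ge(\tau+1)d$ we obtain

$$2^{\tau[\beta]}\Big(\sum_{\beta(k)=\beta}|\widehat F_b(k)|^2\Big)^{1/2}\le C2^{\tau m}2^{-|\beta-b|_1}.$$

Hence $F=\sum_{b\in\mathcal B}F_b$ satisfies

$$\sum_k4^{\tau[\beta(k)]}|\widehat F(k)|^2\le C4^{\tau m}\sum_{\beta\in\mathbb Z^\ell}\Big(\sum_{b\in\mathcal B}2^{-|\beta-b|_1}\Big)^2\le C4^{\tau m}\#\mathcal B.$$

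By the Cauchy–Schwarz inequality and (10),

$$\tfrac12\#\mathcal B\le\int F-\int F\,d\nu=\Big|\sum_{k\ne0}\widehat F(k)\overline{\widehat\nu(k)}\Big|\le C\big(4^{\tau m}\,\#\mathcal B\;\mathcal E_V(\mu)\big)^{1/2}.$$

Thus $\mathcal E_V(\mu)\ge c4^{-\tau m}\#\mathcal B$, as required. ∎

For the upper bound we use Edmonds' base packing theorem [10]. For lists of vectors it reads as follows: *an admissible list contains $p$ pairwise disjoint bases if and only if $\#S\ge p\,\kappa(S)$ for every sublist $S$.*

LEMMA 4.3. *There is a prime $q$ such that for each $M=q^m$, $m\ge0$, some random design $\mu$ with $M$ equally weighted nodes satisfies*

$$E|\widehat\mu(k)|^2\le\frac CM\min\Big\{1,\Big(\frac{N(k)}M\Big)^{2\tau-1/2}\Big\}\qquad\text{for all }k\ne0.\tag{11}$$

*Proof. Step 1: the digits.* Write $\tau=p/r$ with positive integers $p,r$, and repeat each member of $V$ $r$ times. For a sublist $S'$ of the new list, let $S$ consist of the members of $V$ all of whose copies lie in $S'$. The complement of $S'$ has the same span as $V\setminus S$, and $\#S'\ge r\#S\ge p\kappa(S)$. By Edmonds' theorem there are bases $J_1,\dots,J_p\subset V$ such that each member of $V$ lies in at most $r$ of them. Extend this sequence by $J_{j+p}=J_j$. Fix a prime $q\ge s$ which divides none of the determinants of these bases.

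Let $\mathcal R=\mathbb F_q[[t]]$ be the ring of formal power series. We regard it as a compact additive group with Haar probability measure, and identify coefficients with the integers $0,\dots,q-1$. For $v\in V$ let $j(v,0)<j(v,1)<\cdots$ be the indices $j$ with $v\in J_j$. Define

$$\gamma_v\Big(\sum_{i\ge0}\varepsilon_it^i\Big)=\sum_{i\ge0}\varepsilon_iq^{-j(v,i)},$$

with $\gamma_v=0$ if there are no such indices. The packing property gives $j(v,i)>p\lfloor i/r\rfloor\ge\tau i-p$. Therefore

$$|\gamma_v(u)-\gamma_v(u')|\le Cq^{-\tau a}\qquad\text{if }u\equiv u'\pmod{t^a}.\tag{12}$$

Define $\Gamma:\mathcal R^V\to\mathbb T^d$ by $\Gamma(u)=\sum_v\gamma_v(u_v)v$. If $u$ has the Haar distribution, then

$$\Gamma(u)=\sum_{j\ge1}q^{-j}\sum_{v\in J_j}\varepsilon_{v,j}\,v$$

with independent uniform digits $\varepsilon_{v,j}$.

Fix $k\ne0$ and put

$$\Phi(u)=e^{-2\pi ik\cdot\Gamma(u)}=\prod_{v\in V}\phi_v(u_v),\qquad\phi_v=e^{-2\pi i(v\cdot k)\gamma_v}.$$

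Write $k=q^{j-1}k'$ with $k'\in\mathbb Z^d\setminus q\mathbb Z^d$. As $J_j$ is a basis modulo $q$, some $v\in J_j$ has $v\cdot k'\not\equiv0\pmod q$. The digit $\varepsilon_{v,j}$ contributes to $\Phi$ the independent factor $\exp(-2\pi i\varepsilon_{v,j}\,v\cdot k'/q)$, which has mean zero. Hence

$$\int\Phi=0.\tag{13}$$

*Step 2: the nodes.* Choose distinct elements $\theta_v\in\mathbb F_q$, $v\in V$. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree less than $m$, embedded in $\mathcal R^V$ by $P\mapsto(P(\theta_v+t))_v$. Let $\eta_v$ be uniform on the units of $\mathcal R$ and $\zeta_v$ uniform on $\mathcal R$, all independent. Put

$$u_P=\big(\eta_vP(\theta_v+t)+\zeta_v\big)_{v\in V},\qquad\mu=\frac1M\sum_{P\in\mathcal P}\delta_{\Gamma(u_P)}.$$

Let $\chi=(\chi_v)$ be a character of $\mathcal R^V$. The average $M^{-1}\sum_P\chi(u_P)$ equals $\chi(\zeta)$ if the character $\chi(\eta\,\cdot)$ is trivial on $\mathcal P$, and is zero otherwise. Denote the probability of the first case by $\pi(\chi)$.

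Integration over $\zeta$ shows that the averages belonging to distinct characters are orthogonal. Each $u_P$ has the Haar distribution, so we may substitute the $L^2$ expansion of $\Phi$ into $\widehat\mu(k)=M^{-1}\sum_P\Phi(u_P)$. This gives

$$E|\widehat\mu(k)|^2=\sum_\chi|\widehat\Phi(\chi)|^2\pi(\chi).\tag{14}$$

The *level* of a character of $\mathcal R$ is the least $a\ge0$ such that it is trivial on $t^a\mathcal R$. The characters of level $a\ge1$ are the functions $u\mapsto\exp(2\pi i(gu)_{a-1}/q)$, where $g$ is a unit modulo $t^a$ and the subscript denotes a coefficient. There are at least $q^a/2$ of them, and the units act transitively on them. So if $\chi$ has levels $a=(a_v)$, then $\chi(\eta\,\cdot)$ is uniform among the characters with these levels. Their number is at least $2^{-s}q^{|a|}$.

By the Chinese remainder theorem,

$$\mathbb F_q[x]\Big/\prod_v(x-\theta_v)^{a_v}\;\cong\;\prod_v\mathcal R/t^{a_v}\mathcal R.$$

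If $0<|a|\le m$, then $\mathcal P$ maps onto this group, and so $\pi(\chi)=0$. If $|a|>m$, then $\mathcal P$ maps into it injectively. Exactly $q^{|a|-m}$ characters of the group are then trivial on $\mathcal P$, and so $\pi(\chi)\le2^s/M$.

Let $p_v(a)$ be the sum of $|\widehat\phi_v(\chi_v)|^2$ over the characters of level $a$. From (13) and (14) we get

$$E|\widehat\mu(k)|^2\le\frac{2^s}M\sum_{|a|>m}\prod_{v\in V}p_v(a_v).\tag{15}$$

*Step 3: the levels.* Since $|\phi_v|=1$, we have $\sum_{a\ge0}p_v(a)=1$. So the sum in (15) is at most $1$, which is the first bound in (11).

The sum $\sum_{a'>a}p_v(a')$ is the squared $L^2$ distance from $\phi_v$ to the functions that are constant on the cosets of $t^a\mathcal R$. By (12) it follows that $p_v(a)\le C|v\cdot k|^2q^{-2\tau a}$ for $a\ge1$. Put $\tau'=2\tau-1/2$ and $x_v=1+|v\cdot k|$. Then

$$\sum_{a\ge0}p_v(a)q^{\tau'a}\le x_v^{\tau'/\tau}+Cx_v^2\sum_{a:\,q^{\tau a}>x_v}q^{-a/2}\le Cx_v^{\tau'/\tau}.$$

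Hence the sum in (15) is at most

$$q^{-\tau'm}\prod_v\sum_{a\ge0}p_v(a)q^{\tau'a}\le C\,(N(k)/M)^{\tau'}.\qquad∎$$

*Proof of Theorem 3.1.* The lower bound is Lemma 4.2. For $M=q^m$, (11) and (9) give

$$E\,\mathcal E_V(\mu)\le CM^{-2\tau-1/2}\sum_{N(k)\le M}N(k)^{-1/2}+\frac CM\sum_{N(k)>M}w_V(k)\le CM^{-2\tau}(\log2M)^{\ell-1}.$$

Some realization of $\mu$ satisfies the same bound. For other $M$ take the largest power of $q$ not exceeding $M$. ∎

*Proof of Theorem 2.1.* By Lemma 3.1, $\Delta(\mu)\asymp\mathcal E_V(\mu)$ uniformly in $\mu$. Now apply Theorem 3.1. ∎

*Proof of Theorem 2.2.* By (8),

$$\Delta(\mu)\asymp\sum_{j+j'\ne0}w_{V_1}(j)\,w_{V_2}(j')\,|\widehat\mu(j+j')|^2\ge\max_i\mathcal E_{V_i}(\mu).\tag{16}$$

(a) Here $\widehat\mu$ is the indicator of $m\mathbb Z^d$. For one of the two lists there are $S\subset V_i$ with $\#S=\varrho+1$ and an integer vector $k\ne0$ orthogonal to $V_i\setminus S$. Then $\Delta(\mu)\ge cw_{V_i}(mk)\ge cm^{-2(\varrho+1)}$.

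If $j+j'\in m\mathbb Z^d\setminus\{0\}$, then one of $j,j'$ has norm at least $m/2$. For the upper bound it therefore suffices to show that

$$\sum_{j\in\mathcal C,\ |j|\ge m/2}w_V(j)\le Cm^{-2(\varrho_V+1)}\tag{17}$$

for every admissible $V$, uniformly over the residue classes $\mathcal C$ modulo $m\mathbb Z^d$.

There is $c>0$ such that, for $|j|\ge m/2$, every basis in $V$ contains a vector with $|v\cdot j|\ge cm$. Call such vectors large. The other vectors do not span, so at least $\varrho_V+1$ vectors are large. After $\varrho_V$ large vectors are deleted, the list still contains a basis $J$. Hence $w_V(j)\le Cm^{-2\varrho_V}w_J(j)$.

For each of the finitely many bases $J$, the integers $v\cdot j$, $v\in J$, determine $j$. They lie in fixed classes modulo $m$, and one of them has modulus at least $cm$. So the sum of $w_J(j)$ over the range in (17) is $O(m^{-2})$. This proves (17).

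(b) The lower bound follows from (16) and Lemma 4.2. For the upper bound we may assume, by Bertrand's postulate, that $M$ is a large prime.

Let $\widetilde V\subset\mathbb Z^{2d}$ consist of the vectors $(v,0)$, $v\in V_1$, and $(0,v)$, $v\in V_2$. Both $\#S$ and $\kappa(S)$ are additive over these two parts. Hence $\tau_{\widetilde V}=\tau$ and $\ell_{\widetilde V}=L$. Moreover, $w_{\widetilde V}(j,j')=w_{V_1}(j)w_{V_2}(j')$.

Take $g$ uniform on $\{0,\dots,M-1\}^d$ and put $\mu=M^{-1}\sum_{i=0}^{M-1}\delta_{ig/M}$. Then $\widehat\mu(k)$ is the indicator of the event $k\cdot g\equiv0\pmod M$. For $k\notin M\mathbb Z^d$ this event has probability $1/M$.

By (17) and (4), the pairs with $j+j'\in M\mathbb Z^d$ contribute $O(M^{-2(\varrho+1)})=O(M^{-2\tau})$ to (16). We discard them.

Put $T=\varepsilon M/(\log M)^{L-1}$. By Lemma 4.1, for a small fixed $\varepsilon>0$ at most $M/3$ pairs have $N_{\widetilde V}(j,j')\le T$. With probability at least $2/3$ none of these contributes. By (9), the expected contribution of the remaining pairs is at most

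$$CM^{-1}T^{1-2\tau}(\log M)^{L-1}\le CT^{-2\tau}.$$

Markov's inequality now yields a $g$ with $\Delta(\mu)\le CT^{-2\tau}$.

For nested lists apply the same argument to $\mathcal E_V(\mu)$, with $V$ in place of $\widetilde V$. ∎

*Proof of Theorem 2.3.* Write $\Delta=\Delta(\mu_n)$, $P=Q^{\mu_n}$, $T(y,x)=K(x-y)$ and $R=P-T$. For each of these kernels, say $P$, put

$$P_h(y,x)=h^{-d}P(y/h,x/h),\qquad P_hg(x)=\int P_h(y,x)g(y)\,dy,\qquad\psi_P(y)=\int P(y,x)^2\,dx.$$

A prime denotes the adjoint operator.

The three kernels are bounded and vanish for $|x-y|>C$, uniformly in $n$. The kernels $P$ and $T$ are nonnegative and have integral $1$ in each variable, so $P_h$ and $T_h$ are contractions of $L^2$.

Since $\varrho_{V_1}\ge1$, we have $\sum_\alpha(\alpha+c_1)B_1(x-\alpha)=x$, where $c_1=\frac12\sum_{v\in V_1}v$ (see [2]). The mean of $B_2$ is also $c_1$. Hence $P_h$ and $T_h$ reproduce affine functions, and $R_h$ annihilates them. If $b=T_hf-f$, then $h^{-2}b$ stays bounded in the Schwartz class.

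We use two elementary facts about a periodic function $\psi$. Let $\omega(x)=(1+|x|)^{-d-1}$ and $h\le1$. Summation over cubes of side $h$ gives

$$\int|\psi(x/h)|\,\omega(x)\,dx\le C\int_{[0,1]^d}|\psi|.\tag{18}$$

Next, $\int\psi(x/h)g(x)\,dx=\sum_k\widehat\psi(k)\widehat g(-k/h)$ for Schwartz $g$. So for every $r$,

$$\int\psi(x/h)g(x)\,dx=\int_{[0,1]^d}\psi\int g+O(h^r),\tag{19}$$

uniformly for $\psi$ in a bounded subset of $L^\infty$ and $g$ in a bounded subset of the Schwartz class.

By Taylor's formula and the Cauchy–Schwarz inequality,

$$|R_hf(x)|^2\le Ch^4\omega(x)\int R(y,x/h)^2\,dy,\qquad|R_h'b(y)|^2\le Ch^4\omega(y)\,\psi_R(y/h).$$

Both periodic functions on the right have mean $\Delta$. Thus (18) gives

$$\|R_hf\|_2^2+\|R_h'b\|_2^2\le Ch^4\Delta.\tag{20}$$

*The mean.* We have

$$EI_n=\|P_hf-f\|_2^2+\frac1{nh^d}\int\psi_P(y/h)f(y)\,dy-\frac1n\|P_hf\|_2^2,$$

and the same formula with $T$ in place of $P$ gives $c(n)$. For $g=b$ or $g=T_hf$,

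$$(R_hf,g)=\iint R(y/h,y/h+u)f(y)g(y+hu)\,dy\,du=O(h^r).$$

This follows from (19), because $R(\cdot,\cdot+u)$ is periodic with mean zero. By Lemma 3.1 the mean of $\psi_P$ is $\int K^2+\Delta$. Therefore

$$EI_n-c(n)=\frac\Delta{nh^d}+\Big(1-\frac1n\Big)\|R_hf\|_2^2+O(h^r)$$

for every $r$. Together with (20) and $nh^d\sim\lambda h^{-4}$ this proves (6).

*The variance.* Put $\xi_i=P_h(X_i,\cdot)-P_hf$. As in [14] and [9], write

$$I_n=\frac1{n^2}\sum_i\|\xi_i\|_2^2+\frac2n\sum_i(\xi_i,P_hf-f)+\frac2{n^2}\sum_{i<j}(\xi_i,\xi_j)+\|P_hf-f\|_2^2,$$

and decompose $I_n^K$ in the same way. We compare the random terms in turn.

Since $\|\xi_i\|_2^2\le Ch^{-d}$, the first term has variance $O(n^{-3}h^{-2d})$ in both decompositions.

The difference of the second terms is $\frac2n\sum_i\{g(X_i)-Eg(X_i)\}$, where $g=P_h'R_hf+R_h'b$. By (20) its variance is at most $Ch^4\Delta/n$.

The difference of the third terms is a degenerate $U$-statistic. Its summands are the Hoeffding projections of $2n^{-2}h^{-d}G(X_i/h,X_j/h)$, where

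$$G(y,y')=\int\{R(y,x)P(y',x)+T(y,x)R(y',x)\}\,dx.$$

We have $G(y,y')^2\le C\{\psi_R(y)+\psi_R(y')\}$, and $G$ vanishes for $|y-y'|>C$. By (18), $EG(X_1/h,X_2/h)^2\le Ch^d\Delta$. The summands are uncorrelated, so the variance of their sum is at most $C\Delta/(n^2h^d)$.

Altogether,

$$\operatorname{Var}\{nh^{d/2}(I_n-I^K_n)\}\le C\{\Delta+(nh^d)^{-1}\}.\tag{21}$$

*Conclusion.* Let $e_n=nh^{d/2}\{EI_n-c(n)\}$. By (6),

$$h^{-d/2}\Delta-o(1)\le e_n\le Ch^{-d/2}\Delta+o(1).$$

In particular, the right side of (21) is $o(1+|e_n|)$. Hence

$$nh^{d/2}\{I_n-c(n)\}=nh^{d/2}\{I_n^K-c(n)\}+e_n+o_P(1+|e_n|).$$

Along a subsequence on which $e_n\to e\in[0,\infty]$, the left side tends in distribution to $\sigma Z+e$, by (5). So the full sequence converges to $\sigma Z$ exactly when $e_n\to0$, that is, when $\Delta=o(h^{d/2})$.

Finally, suppose that the lists are nested. Let $m_n$ be the denominator in (7) and put $\varphi(x)=x^{-2\tau_V}(\log2x)^{\ell_V-1}$. Then $\varphi(m_n)\asymp h^{d/2}$. By Theorem 2.1, suitable designs exist if and only if $\varphi(M_n)/\varphi(m_n)\to0$. Since $\varphi$ varies regularly with negative index, this is equivalent to $M_n/m_n\to\infty$. ∎
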